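\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cH}{\mathbf{H}}
\newcommand{\cQ}{\mathbf{Q}}
\newcommand{\cF}{\mathbf{F}}
\newcommand{\cU}{\mathbf{U}}
\newcommand{\sk}{\mathbf{\Omega}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Number of Equilibria of Zero-sum Replicator Dynamics with Polynomial Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every polynomial replicator dynamics is induced by a skew-symmetric, polynomial payoff matrix. Skew-symmetry can therefore restrict the dynamics only through the degree of that matrix. We ask how many coexistence states a given degree can support. For $n$ strategies and degree at most $d\ge 1$, we show that the maximum number of regular interior equilibria is exactly $E=((d+1)^n-(-1)^n)/(d+2)$. If $n$ is odd or $d$ is even, the maximum number of asymptotically stable interior equilibria is exactly $\lceil E/2\rceil$. In the remaining case, we show that $\lceil E/2\rceil$ can still be attained and give an upper bound that matches it asymptotically as $n$ grows. We also determine the maximum number of regular Nash equilibria within a factor of $(d+2)/d$. In particular, an affine skew-symmetric payoff matrix can have about $2^n/6$ stable coexistence states, whereas a constant one has none.
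\end{abstract}

\noindent{\bf Keywords:} Replicator Dynamics; Zero-sum Games; Multiplayer Games; Multistability

\section{Introduction}

Replicator dynamics describe a large population whose members choose among $n\ge2$ strategies and adopt those that perform better than average~\cite{HS}. The state is the vector $x$ of strategy frequencies, which lies in the simplex $\Delta^{n-1}$. The game is {\em zero-sum} if its payoff matrix $A(x)$, which may depend on the state, is skew-symmetric. The average payoff is then zero, and the dynamics read
\begin{equation}\label{eq:rep}
\dot x=f(x):=\diag(x)\,g(x),\qquad g(x):=A(x)x .
\end{equation}

For constant $A$, the equilibria of~\eqref{eq:rep} obey strong restrictions. There is at most one isolated equilibrium at which all strategies coexist, there can be one only if $n$ is odd, and it is never asymptotically stable~\cite{AL,CT}. Yin, Chen, and Sinopoli~\cite{YCS} have shown that no such restriction survives if $A$ is an arbitrary polynomial: every polynomial map $g$ of degree $(d+1)$ with $x^\top g(x)=0$ on the simplex can be written there as $A(x)x$, with $A$ skew-symmetric of degree at most~$d$.

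Their theorem leaves the degree $d$ as the natural measure of the complexity of a zero-sum game, and this measure differs from the usual one. The dynamics induced by skew-symmetric matrices of degree $d$ include all those induced by general payoff matrices of degree $(d-1)$, and the inclusion can be strict~\cite[Appendix B and Example 2]{YCS}. They are in turn among those induced by general matrices of degree $d$. For the two outer classes, B\'ezout's theorem allows at most $d^{n-1}$ and $(d+1)^{n-1}$ regular interior equilibria, respectively.

In this paper, we study the class in the middle: {\em How many coexistence states can a zero-sum game of degree $d$ have, and how many of them can be stable?} The answer tells an observer who has recorded several such states how large the degree of any zero-sum explanation must be. We show that the maximum number of regular interior equilibria is
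\begin{equation}\label{eq:E}
E(n,d):=\frac{(d+1)^n-(-1)^n}{d+2}.
\end{equation}
For $d=0$, this is the parity rule above. For $d=1$, it gives the Jacobsthal numbers $1,3,5,11,21,\ldots$, whereas a constant payoff matrix, skew-symmetric or not, has at most one such equilibrium. We further show that for every $d\ge1$, half of the $E(n,d)$ equilibria can be asymptotically stable, and that this is optimal if $n$ is odd or $d$ is even. Theorem~\ref{thm:main} states these results precisely, together with bounds for the other parity case and for Nash equilibria.

\paragraph{Literature review.}
For constant skew-symmetric matrices, we refer to~\cite{AL,CT} and to the recent classification of coexistence with four strategies in~\cite{YCS2}. For symmetric games with $m$ players, Gokhale and Traulsen~\cite{GT} gave the bound $(m-1)^{n-1}$ on the number of isolated interior equilibria; see also~\cite{HTG}, and~\cite{CIPZ} for the connection with higher-order Lotka--Volterra systems. These bounds do not use a zero-sum constraint. Our games are the symmetric zero-sum games with $m=d+2$ players (Remark~\ref{rem:players}).

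The number~\eqref{eq:E} is classical in complex geometry. It counts the singular points of a generic codimension-one distribution of degree $d$ on $\C\mathbb P^{n-1}$; see~\cite{Jou} and~\cite[Example 3.2]{CS}. Thus, the upper bound $E(n,d)$ is not new in substance. What we add is that all of these points can be real and interior, and the count of the stable ones. We have not found these results in the literature. Analogous reality theorems are known for totally mixed equilibria of general asymmetric games~\cite{MM} and for eigenvectors of symmetric tensors~\cite{Koz}.

We borrow two ideas. The first is to bound indices of equilibria by the signature of a quadratic form built from the Euler--Jacobi formula. It goes back to Petrovsky and Oleinik and was developed by Khovanskii~\cite{Kho}; see also~\cite{CGM}. The second is the stabilization of a matrix by separating time scales, due to Fisher and Fuller~\cite{FF}.

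Section~\ref{sec:main} presents an example, the main result, and a sketch of its proof. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusion} lists the questions that remain.

\paragraph{Notation.}
We write $r:=n-1$ and $\cH:=\{x\in\R^n\mid \bfo^\top x=1\}$, where $\bfo$ is the vector of all ones. Following~\cite{YCS}, $\sk^{n\times n}_{[d]}$ is the space of skew-symmetric matrices whose entries are polynomials in $x$ of degree at most $d$. We let $\cQ$ be the space of homogeneous polynomial maps $g:\R^n\to\R^n$ of degree $(d+1)$ with $x^\top g(x)=0$ for all $x\in\R^n$.

Multiplying monomials by powers of $\bfo^\top x$ makes any $A\in\sk^{n\times n}_{[d]}$ homogeneous of degree $d$ without changing it on $\cH$. Conversely, every $g\in\cQ$ equals $A(x)x$ for such an $A$~\cite{YCS}; one may take $A=(Dg-Dg^\top)/(d+2)$. Hence, the systems~\eqref{eq:rep} with $A\in\sk^{n\times n}_{[d]}$ are exactly those with $g\in\cQ$.

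We regard $f$ as a vector field on $\cH$, so its Jacobian $Df$ is of size $r\times r$. An equilibrium $p$ is {\em regular} if $Df(p)$ is nonsingular. It is a {\em coexistence equilibrium} if all $p_i>0$. It is a {\em Nash equilibrium} if $p\in\Delta^{n-1}$ and $g_i(p)\le0$ for all $i$.

\section{Motivating Example and Main Result}\label{sec:main}

\subsection{Motivating Example}

The number $E(n,d)$ can be seen in a game whose dynamics decouple.

\begin{example}\label{ex:walk}
Let $y_0:=0$ and $y_k:=x_1+\cdots+x_k$. Define
$$
P(s,u):=\prod_{j=0}^{d+1}\Big(s-\frac{j}{d+1}\,u\Big),\qquad
g_k(x):=\frac{P(y_k,y_n)-P(y_{k-1},y_n)}{x_k}.
$$
Since $y_k-y_{k-1}=x_k$, each $g_k$ is a homogeneous polynomial of degree $(d+1)$. Also, $x^\top g(x)=P(y_n,y_n)-P(0,y_n)=0$, so $g\in\cQ$. In the coordinates $y_1,\ldots,y_r$ on $\cH$, system~\eqref{eq:rep} becomes
$$
\dot y_k=P(y_k,1),\qquad k=1,\ldots,r .
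$$
It has $(d+2)^r$ equilibria in $\cH$, all regular, obtained by choosing each $y_k$ among the $(d+2)$ roots of $P(\cdot,1)$. All $x_k$ are nonzero exactly when consecutive terms of $0=y_0,y_1,\ldots,y_n=1$ differ. Such sequences are the walks of length $n$ between two given distinct nodes of the complete graph on $(d+2)$ nodes. The adjacency matrix of this graph has the eigenvalue $(d+1)$ on $\bfo$ and the eigenvalue $-1$ on its orthogonal complement, so there are $E(n,d)$ such walks. \hfill\qed
\end{example}

In this example, only the increasing walks give points of the simplex. We will see that a linear change of variables can move all $E(n,d)$ points inside. The harder task is to make many of them stable at once.

\subsection{Main Result}

For $n$ even and $d$ odd, let $\Pi(n,d)$ be the coefficient of $t^{(rd-1)/2}$ in the polynomial
\begin{equation}\label{eq:Pi}
\sum_{j=0}^{n/2-1}t^{jd}\,(1+t+\cdots+t^{d-1})\,(1+t+\cdots+t^{d})^{n-2-2j}.
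\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $d\ge1$, and $E:=E(n,d)$. The following hold for system~\eqref{eq:rep}, where the maxima are taken over all $A\in\sk^{n\times n}_{[d]}$:
\begin{enumerate}
\item The maximum number of regular coexistence equilibria is $E$.
\item The maximum number $S(n,d)$ of asymptotically stable coexistence equilibria satisfies
\begin{align*}
S(n,d)&=\lceil E/2\rceil &&\text{if $n$ is odd or $d$ is even},\\
\lceil E/2\rceil\le S(n,d)&\le\tfrac12\big(E+\Pi(n,d)\big) &&\text{if $n$ is even and $d$ is odd}.
\end{align*}
In both cases, a single $A$ has $E$ regular coexistence equilibria, of which $\lceil E/2\rceil$ are asymptotically stable.
\item The maximum number of regular Nash equilibria is at least $d(d+2)^{n-2}$ and at most $(d+2)^{n-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gap}
For $n$ even and $d$ odd, the two bounds in item 2 coincide if $n=2$. The upper bound is also attained for $(n,d)=(4,1)$, where it exceeds $\lceil E/2\rceil$ (Example~\ref{ex:four}). We do not determine $S(n,d)$ exactly for the other such pairs. However, the largest coefficient of $(1+\cdots+t^d)^k$ is $o((d+1)^k)$ by the central limit theorem, so $\Pi(n,d)/E(n,d)\to0$ as $n\to\infty$. Thus $S(n,d)=(\frac12+o(1))E(n,d)$ for every fixed $d\ge1$. The first values are:
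$$
\begin{array}{c|cccccc}
n&2&3&4&5&6&7\\\hline
E(n,1)&1&3&5&11&21&43\\
S(n,1)&1&2&4&6&11\text{ to }15&22\\\hline
E(n,2)&2&7&20&61&182&547\\
S(n,2)&1&4&10&31&91&274
\end{array}
$$
\end{remark}

\begin{remark}\label{rem:players}
Symmetric games with $(d+2)$ players correspond one-to-one to homogeneous maps $g$ of degree $(d+1)$, where $g_i(x)$ is the expected payoff of strategy $i$ against opponents drawn from $x$. The sum of the payoffs of all players is a symmetric tensor whose associated polynomial is $(d+2)\,x^\top g(x)$. So the game is zero-sum if and only if $g\in\cQ$, and Theorem~\ref{thm:main} also counts the symmetric equilibria of symmetric zero-sum games with three or more players.
\end{remark}

\noindent{\it Sketch of the proof:}
The space $\cQ$ is invariant under linear changes of variables. In Subsection~\ref{ssec:realize}, we use this to move any finite set of regular zeros into the simplex and to assign a separate time scale to each coordinate. Stability is then reduced to the signs of leading principal minors.

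In Subsection~\ref{ssec:chain}, we construct a game in which strategy $k$ interacts with strategies $k\pm1$ and, weakly, with strategy $1$. It has $E$ equilibria, located near an explicit subset of a grid. At every one of them, all leading principal minors except the last are positive. The last is positive at $\lceil E/2\rceil$ of them.

In Subsection~\ref{ssec:upper}, we bound the number of stable equilibria by means of a quadratic form that vanishes on polynomials of low degree. This requires knowing that many such polynomials are linearly independent on the equilibria of a generic game, and the grid of Subsection~\ref{ssec:chain} supplies that fact. Subsection~\ref{ssec:nash} treats Nash equilibria.

\section{Proof of the Main Result}\label{sec:proof}

We fix $n\ge2$ and $d\ge1$ throughout. The four steps above occupy one subsection each, and are combined in Subsection~\ref{ssec:final}.

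\subsection{The Realization Technique}\label{ssec:realize}

Let $\cF$ be the space of polynomial maps $F:\R^r\to\R^r$ such that both $F(z)$ and $z^\top F(z)$ have degree at most $(d+1)$. We establish the following proposition:

\begin{proposition}\label{prop:realize}
Let $F\in\cF$, and let $z^1,\ldots,z^K$ be zeros of $F$ at which $DF$ is nonsingular. Fix an ordering of the $r$ coordinates. Then, there exist $g\in\cQ$ and an affine isomorphism $\psi:\R^r\to\cH$ such that:
\begin{enumerate}
\item Each $\psi(z^j)$ is a regular coexistence equilibrium of~\eqref{eq:rep};
\item If all leading principal minors of $-DF(z^j)$, in the fixed ordering, are positive, then $\psi(z^j)$ is asymptotically stable.
\end{enumerate}
\end{proposition}

We use the following form of the Fisher--Fuller theorem~\cite{FF}. A proof is included in Appendix~\ref{app:FF}.

\begin{lemma}\label{lem:FF}
Let $B\in\R^{r\times r}$ have positive leading principal minors, and let $\Lambda:=\diag(1,\lambda,\ldots,\lambda^{r-1})$. For all sufficiently small $\lambda>0$, the eigenvalues of $\Lambda B$ have positive real parts.
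\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
By Lemma~\ref{lem:FF}, there is one positive diagonal matrix $\Lambda$ such that $\Lambda DF(z^j)$ is Hurwitz for every $z^j$ as in item 2. Let $g^0$ be the homogeneous map of degree $(d+1)$ with $g^0(z,1)=(F(z),-z^\top F(z))$. Then $g^0\in\cQ$.

Let the columns of $U\in\R^{n\times r}$ be an orthonormal basis of $\bfo^\perp$. For $\eta>0$, define
$$
R:=\big[\,\eta U\Lambda^{-1/2},\ \bfo/n\,\big],\qquad g(x):=R^{-\top}g^0(R^{-1}x),\qquad \psi(z):=\bfo/n+\eta U\Lambda^{-1/2}z .
$$
Since $x^\top g(x)=(R^{-1}x)^\top g^0(R^{-1}x)=0$, we have $g\in\cQ$. For $x=\psi(z)$, we have $R^\top g(x)=g^0(z,1)$. Hence $g(\psi(z^j))=0$ and
$$
U^\top g(x)=\eta^{-1}\Lambda^{1/2}F(z).
$$
For small $\eta$, all $\psi(z^j)$ lie in the interior of the simplex.

Let $G(x):=\diag(x)-xx^\top$. On $\cH$, we have $f=Gg$ and $G\bfo=0$, so $f=GUU^\top g$. In the coordinates $z$, system~\eqref{eq:rep} therefore reads
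$$
\eta^2\dot z=\Lambda^{1/2}\,U^\top G(\psi(z))\,U\,\Lambda^{1/2}F(z).
$$
As $\eta\to0$, the matrix $U^\top G(\psi(z^j))U$ tends to $I/n$. So the Jacobian at $z^j$, multiplied by $n\eta^2$, tends to $\Lambda DF(z^j)$. Both items follow for small $\eta$.
\end{proof}

\subsection{A Chain with Many Stable Equilibria}\label{ssec:chain}

In this subsection, we establish the following proposition:

\begin{proposition}\label{prop:chain}
There exists $g\in\cQ$ with $E(n,d)$ regular coexistence equilibria, of which $\lceil E(n,d)/2\rceil$ are asymptotically stable.
\end{proposition}

Define
$$
c(s):=-\prod_{j=1}^d(j-s),\qquad \tau(s):=s\,c(s)=\prod_{j=0}^d(j-s).
$$
Note that $c(0)=\tau'(0)<0$ and $c'(0)>0$, and that $\tau'(j)$ has the sign $(-1)^{j+1}$ for $j=0,\ldots,d$. For a small $\eps>0$, let
$$
\eps_k:=\eps^{3^k},\qquad w_2:=1,\qquad w_{k+1}:=\eps_kw_k\qquad(2\le k\le r).
$$
For $z\in\R^r$, we set $z_n:=1$ and define
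\begin{equation}\label{eq:b}
\begin{aligned}
b_k(z)&:=\tau(z_{k-1})-\eps z_1z_k-\eps_k\,c(z_k)\,z_{k+1},\qquad 2\le k\le r,\\
b_n(z)&:=\tau(z_{n-1}).
\end{aligned}
\end{equation}
Because $w_k\eps_kz_kc(z_k)=w_{k+1}\tau(z_k)$, the following sum telescopes for each $j=1,\ldots,r$:
\begin{equation}\label{eq:tele}
\sum_{k=j+1}^n w_kz_kb_k=w_{j+1}z_{j+1}\tau(z_j)-\eps z_1\sum_{k=j+1}^{r}w_kz_k^2 .
\end{equation}
We now define $F:\R^r\to\R^r$ by
$$
F_1:=-z_2\,c(z_1)+\eps\sum_{k=2}^r w_kz_k^2,\qquad F_k:=w_kb_k\quad(2\le k\le r).
$$
For $j=1$, identity~\eqref{eq:tele} says that
\begin{equation}\label{eq:zerosum}
z_1F_1+\sum_{k=2}^n w_kz_kb_k=0,
\end{equation}
i.e., $z^\top F=-w_nb_n$. Since $d\ge1$, the polynomials $F_k$ and $b_n$ have degree at most $(d+1)$. Thus $F\in\cF$.

At $\eps=0$, the map $b:=(b_2,\ldots,b_n)$ equals $(\tau(z_1),\ldots,\tau(z_r))$, which has a simple zero at each $\theta\in\{0,\ldots,d\}^r$. By the implicit function theorem, for small $\eps$ the map $b$ has a zero $z(\theta)$ such that
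\begin{equation}\label{eq:limit}
z(\theta)\to\theta\quad\text{and}\quad\det Db(z(\theta))\to\prod_{k=1}^r\tau'(\theta_k)\qquad\text{as }\eps\to0 .
\end{equation}
Set $\theta_n:=1$. The {\em level} of $\theta$ is the integer $h\in\{0,\ldots,r\}$ with $\theta_1=\cdots=\theta_h=0$ and $\theta_{h+1}\ge1$. Let $\Theta$ be the set of all $\theta$ of even level. There are $d(d+1)^{n-2-h}$ points of level $h\le n-2$, and one point of level $r$. Since
$$
E(n,d)-E(n-2,d)=d(d+1)^{n-2},\qquad E(0,d)=0,\qquad E(1,d)=1,
$$
we have $|\Theta|=E(n,d)$. All asymptotic statements below refer to $\eps\to0$.

\begin{lemma}\label{lem:size}
Let $\theta\in\Theta$ have level $h$, let $z:=z(\theta)$, and let $\mu:=9(3^h-1)/8$. Then
$$
z_1=(1+o(1))\,\theta_{h+1}\,\eps^{\mu}.
$$
Moreover, for small $\eps$, we have $z_k\ge-z_1$ for all $k\le h+1$, and $F(z)=0$.
\end{lemma}

\begin{proof}
For $h=0$, the first two claims follow from~\eqref{eq:limit}. Let $h\ge2$. Then $z_k\to0$ and $c(z_k)\to c(0)\ne0$ for all $k\le h$.

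We first show that
\begin{equation}\label{eq:even}
z_k=O(\eps|z_1|)\qquad\text{for all even }k\le h.
\end{equation}
The left-hand side of~\eqref{eq:tele} vanishes at $z$. Take $j=h$ there. Since $w_k\le w_{h+1}$ for $k>h$ and $z_{h+1}\to\theta_{h+1}\ge1$, we obtain~\eqref{eq:even} for $k=h$. For even $k<h$, the equation $b_{k+1}=0$ reads
$$
c(z_k)z_k=\eps z_1z_{k+1}+\eps_{k+1}c(z_{k+1})z_{k+2},
$$
so~\eqref{eq:even} follows by descending induction.

Next, for even $k\le h$, the equation $b_k=0$ and~\eqref{eq:even} give
$$
z_{k-1}=(1+o(1))\,\eps_kz_{k+1}+O(\eps^2z_1^2).
$$
Another descending induction yields, for all odd $j<h$,
\begin{equation}\label{eq:odd}
z_j=(1+o(1))\,\theta_{h+1}\,\eps_{j+1}\eps_{j+3}\cdots\eps_h+O(\eps^2z_1^2).
\end{equation}
For $j=1$, the error term is $o(|z_1|)$ and $\eps_2\eps_4\cdots\eps_h=\eps^\mu$. This proves the formula for $z_1$; in particular, $z_1>0$. The inequalities $z_k\ge-z_1$ follow from~\eqref{eq:even},~\eqref{eq:odd}, and $z_{h+1}>0$.

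Finally, for any even $h$, we have $b(z)=0$ and $z_1\ne0$. So $F_1(z)=0$ by~\eqref{eq:zerosum}, and $F(z)=0$.
\end{proof}

We order the coordinates as $z_2,z_3,\ldots,z_r,z_1$. The next two lemmas determine the signs of the leading principal minors in this ordering.

\begin{lemma}\label{lem:fast}
For small $\eps$ and every $\theta\in\Theta$, the leading principal minors of $-DF(z(\theta))$ of orders $1,\ldots,r-1$ are positive.
\end{lemma}

\begin{proof}
Up to positive factors, these are the leading principal minors of $B:=-(\partial b_k/\partial z_i)_{2\le k,i\le r}$. By~\eqref{eq:b}, the matrix $B$ is tridiagonal. With $a:=\eps z_1>0$, we have
$$
\alpha_k:=B_{kk}=a+\eps_kc'(z_k)z_{k+1},\qquad
\beta_k:=-B_{k,k+1}B_{k+1,k}=\eps_kc(z_k)\tau'(z_k).
$$
The ratios of consecutive leading principal minors satisfy $\rho_2=\alpha_2$ and $\rho_{k+1}=\alpha_{k+1}+\beta_k/\rho_k$. We claim that, for small $\eps$ and all $k$,
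\begin{equation}\label{eq:ab}
\alpha_k\ge a/2\quad\text{and}\quad\beta_k\ge-a^2/16 .
\end{equation}
Let $h$ be the level of $\theta$, and consider two cases:

\smallskip
\noindent{\it Case 1: $k\le h$.} Here $z_k\to0$, so $c'(z_k)\to c'(0)>0$ and $c(z_k)\tau'(z_k)\to c(0)^2>0$. Hence $\beta_k>0$. By Lemma~\ref{lem:size}, $z_{k+1}\ge-z_1$, so $\alpha_k\ge a-O(\eps_k)z_1\ge a/2$.

\smallskip
\noindent{\it Case 2: $k>h$.} By Lemma~\ref{lem:size}, $a^2$ is of exact order $\eps^{2+2\mu}$, where
$$
2+2\mu=\frac{9\cdot3^h-1}{4}<3^{h+1}\le3^k .
$$
Thus $\eps_k=o(a^2)$. Since $z$ is bounded and $a\to0$, both inequalities in~\eqref{eq:ab} follow.

\smallskip
By~\eqref{eq:ab}, $\rho_2\ge a/4$, and $\rho_k\ge a/4$ implies $\rho_{k+1}\ge a/2-a/4$. So all the ratios are positive.
\end{proof}

\begin{lemma}\label{lem:slow}
For small $\eps$, the determinant of $-DF(z(\theta))$ is nonzero for every $\theta\in\Theta$, and it is positive for exactly $\lceil E(n,d)/2\rceil$ of them.
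\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:zerosum} at $z=z(\theta)$, where $F_1$ and all $b_k$ vanish, gives $z_1\nabla F_1=-\sum_{k=2}^nw_kz_k\nabla b_k$. We substitute this into the first row of $DF$. Only the term $k=n$ contributes to the determinant, and moving that row to the last position gives
$$
\det(-DF)=\frac{w_2\cdots w_n}{z_1}\det Db .
$$
By~\eqref{eq:limit} and Lemma~\ref{lem:size}, this is nonzero and has the sign $\prod_{k=1}^r(-1)^{\theta_k+1}$.

The sum of these signs over all points of an even level $h\le n-2$ is
$$
\Big(\sum_{j=1}^d(-1)^{j+1}\Big)\Big(\sum_{j=0}^d(-1)^{j+1}\Big)^{n-2-h}.
$$
It equals $1$ if $d$ is odd and $h=n-2$, and $0$ otherwise. The point of level $r$ belongs to $\Theta$ only if $n$ is odd, and then has a positive sign. So the sum of the signs over $\Theta$ is $0$ or $1$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
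Fix a small $\eps$ and apply Proposition~\ref{prop:realize} to the $E(n,d)$ distinct zeros $z(\theta)$, $\theta\in\Theta$. Its hypotheses hold by Lemmas~\ref{lem:size}, \ref{lem:fast}, and~\ref{lem:slow}.
\end{proof}

\subsection{The Upper Bounds}\label{ssec:upper}

We now establish the following proposition:

\begin{proposition}\label{prop:upper}
Every $g\in\cQ$ has at most $E(n,d)$ regular coexistence equilibria. It has at most $\lceil E(n,d)/2\rceil$ asymptotically stable coexistence equilibria if $rd$ is even, and at most $(E(n,d)+\Pi(n,d))/2$ if $rd$ is odd.
\end{proposition}

We first describe generic games. Let $\cU$ be the set of all $g$ in the complexification of $\cQ$ such that every solution of $f_1=\cdots=f_r=0$ in $\C\mathbb P^r$ is simple and satisfies $\bfo^\top x\ne0$. Its complement is the projection of an algebraic set along $\C\mathbb P^r$, so $\cU$ is Zariski open. It contains Example~\ref{ex:walk}. Hence $\cU$ is connected, and $\cU\cap\cQ$ is dense in $\cQ$.

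By B\'ezout's theorem, for $g\in\cU$ the field $f$ has exactly $(d+2)^r$ complex zeros with $\bfo^\top x=1$. Locally, they are holomorphic functions of $g$. Let $Z(g)$ be the set of those zeros that have no vanishing coordinate.

\begin{lemma}\label{lem:count}
For every $g\in\cU$, we have $|Z(g)|=E(n,d)$.
\end{lemma}

\begin{proof}
For every $g$, the field $f$ is tangent to each intersection of $\cH$ with coordinate hyperplanes, and the same holds over $\C$. A simple zero in such an intersection is a simple zero of the restricted field, so it stays in the intersection when $g$ is perturbed. Thus $|Z(g)|$ is locally constant on the connected set $\cU$. Its value was computed in Example~\ref{ex:walk}.
\end{proof}

Let $\Gamma$ be the set of pairs $(h,\gamma)$, where $h\in\{0,\ldots,r\}$ is even and $\gamma=(\gamma_{h+1},\ldots,\gamma_r)$ is an integer vector with $0\le\gamma_{h+1}\le d-1$ and $0\le\gamma_k\le d$ for $k>h+1$. If $h=r$, the vector $\gamma$ is empty. Then $|\Gamma|=|\Theta|=E(n,d)$. Define the {\em weight} of $(h,\gamma)$ to be $hd/2+\sum_k\gamma_k$. Let
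$$
k_0:=\lfloor rd/2\rfloor-1,
$$
and let $N$ be the number of elements of $\Gamma$ of weight at most $k_0$.

\begin{lemma}\label{lem:rank}
There is a dense subset of $\cQ$, contained in $\cU$, for whose elements $g$ the polynomials of degree at most $k_0$ span a space of dimension at least $N$ of functions on $Z(g)$.
\end{lemma}

\begin{proof}
For $(h,\gamma)\in\Gamma$, define
$$
\varphi_{h,\gamma}(z):=c(z_1)\,c(z_3)\cdots c(z_{h-1})\prod_{k=h+1}^r z_k^{\gamma_k}.
$$
Its degree is the weight of $(h,\gamma)$. If $\theta\in\Theta$ has level $h'<h$, then $c(\theta_{h'+1})=0$, so $\varphi_{h,\gamma}(\theta)=0$. On the points of level $h$, the function $\varphi_{h,\gamma}$ is a nonzero constant times a monomial. For $h<r$, these points form the grid $\{1,\ldots,d\}\times\{0,\ldots,d\}^{r-h-1}$, on which the monomials in question are a basis of all functions; for $h=r$, there is one point and one monomial. So the square matrix $(\varphi_{h,\gamma}(\theta))$ is block triangular and nonsingular. It remains nonsingular if each $\theta$ is replaced by $z(\theta)$, for small $\eps$.

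The map $\psi$ of Proposition~\ref{prop:realize} is affine. Hence the polynomials of degree at most $k_0$ span a space of dimension at least $N$ on the $E(n,d)$ equilibria of Proposition~\ref{prop:chain}. This persists under a small perturbation of that game into $\cU\cap\cQ$, and by Lemma~\ref{lem:count}, the perturbed equilibria form all of $Z(g)$.

The set of $g\in\cU$ for which the dimension is less than $N$ is locally defined by the vanishing of holomorphic minors. We have just shown that it is a proper analytic subset of the connected set $\cU$, so it has no interior point. A holomorphic function that vanishes on a nonempty open set of real points vanishes on a complex neighborhood of one of them. Therefore, this subset contains no nonempty open subset of $\cQ$.
\end{proof}

\begin{lemma}\label{lem:signature}
Let $g$ be as in Lemma~\ref{lem:rank}, and let $Z_+$ be the set of its coexistence equilibria $p$ with $\det(-Df(p))>0$. Then $|Z_+|\le E(n,d)-N$.
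\end{lemma}

\begin{proof}
The Euler--Jacobi formula~\cite[Chapter 5]{GH} states that if $r$ polynomials of degree $m$ in $r$ variables have $m^r$ simple common zeros, and $J$ is their Jacobian determinant, then the sum of $u/J$ over these zeros vanishes for every polynomial $u$ of degree less than $r(m-1)$.

Let $V$ be the real vector space of functions $v:Z(g)\to\C$ with $v(\bar p)=\overline{v(p)}$. It has dimension $E(n,d)$ and carries the real quadratic form
$$
q(v):=\sum_{p\in Z(g)}\frac{p_1p_2\cdots p_n}{\det(-Df(p))}\,v(p)^2 .
$$
Let $v$ be a real polynomial of degree at most $k_0$, and let $u:=x_1\cdots x_nv^2$. Then $u$ vanishes at the zeros of $f$ outside $Z(g)$, and
$$
\deg u\le (r+1)+(rd-2)<r(d+1).
$$
The formula, with $m=d+2$, gives $q(v)=0$. So $q$ vanishes on a subspace of $V$ of dimension at least $N$. It is positive definite on the subspace of functions supported on $Z_+$. These two subspaces intersect trivially, so $N+|Z_+|\le\dim V$.
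\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Regular coexistence equilibria persist under small perturbations of $g$, so the first claim follows from Lemma~\ref{lem:count}.

An asymptotically stable equilibrium of $f$ is an isolated zero at which $-f$ has local degree~$1$~\cite[Theorem 52.1]{KZ}. Given finitely many such coexistence equilibria, surround them by small disjoint balls in the interior of the simplex. Perturb $g$ slightly into the dense set of Lemma~\ref{lem:rank}. The degree of $-f$ on each ball is still $1$, so each ball contains a point of $Z_+$. By Lemma~\ref{lem:signature}, there are at most $E(n,d)-N$ balls.

It remains to compute $E(n,d)-N$, which is the number of elements of $\Gamma$ of weight at least $\lfloor rd/2\rfloor$. For $h<r$, replacing $\gamma_{h+1}$ by $d-1-\gamma_{h+1}$ and every other $\gamma_k$ by $d-\gamma_k$ is an involution that sends the weight $\nu$ to $rd-1-\nu$. Consider two cases:

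\smallskip
\noindent{\it Case 1: $rd$ is even.} Exactly half of the elements with $h<r$ have weight at least $rd/2$. If $r$ is even, there is one more element, with $h=r$ and weight $rd/2$. The total is $\lceil E(n,d)/2\rceil$.

\smallskip
\noindent{\it Case 2: $rd$ is odd.} All elements have $h<r$, and~\eqref{eq:Pi} is the generating function of their weights. So $\Pi(n,d)$ elements have the middle weight $(rd-1)/2$, and half of the others have a larger weight. The total is $(E(n,d)+\Pi(n,d))/2$.
\end{proof}

\noindent{\it Further discussions.}
The parity condition in Theorem~\ref{thm:main} cannot be dropped, as the next example shows.

\begin{example}\label{ex:four}
Let $n=4$ and $d=1$, so $E=5$ and $\Pi=3$. Consider
$$
F(z)=\begin{bmatrix}
z_2^2+2z_2z_3-z_3^2-z_1\\
(1-z_1)z_2-3(1+z_1)z_3\\
-(1-z_1)z_2+(1+z_1)z_3
\end{bmatrix}.
$$
The cubic terms of $z^\top F(z)$ cancel, so $F\in\cF$. The points $(1,\pm1,0)$ and $(-1,0,\pm1)$ are zeros of $F$, and
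$$
-DF(1,1,0)=\begin{bmatrix}1&-2&-2\\1&0&6\\-1&0&-2\end{bmatrix},\qquad
-DF(-1,0,1)=\begin{bmatrix}1&-2&2\\3&-2&0\\-1&2&0\end{bmatrix}.
$$
The leading principal minors are $1,2,8$ and $1,4,8$, respectively. The other two points have the same minors, by the symmetry $(z_2,z_3)\mapsto(-z_2,-z_3)$. Propositions~\ref{prop:realize} and~\ref{prop:upper} now give $S(4,1)=4$, while $\lceil E/2\rceil=3$. \hfill\qed
\end{example}

\subsection{Nash Equilibria}\label{ssec:nash}

For Nash equilibria, we work directly in the simplex, since a linear change of variables does not preserve its faces.

\begin{proposition}\label{prop:nash}
There exists $A\in\sk^{n\times n}_{[d]}$ with at least $d(d+2)^{n-2}$ regular Nash equilibria.
\end{proposition}

\begin{proof}
Let $s_k:=x_2+\cdots+x_k$ and $\xi_{k,j}:=k+j/(d+1)$, so that $k\le\xi_{k,j}<k+1$ for $0\le j\le d$. Define
$$
a_2:=x_1\prod_{j=1}^d(s_n-\xi_{n+1,j}\,x_1),\qquad
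a_k:=-\prod_{j=0}^d(s_{k-1}-\xi_{k,j}\,x_1)\quad(3\le k\le n).
$$
Each $a_k$ can be written as $\sum_{i<k}c_{ki}(x)x_i$, with $c_{ki}$ homogeneous of degree $d$. For $i<k$, set $A_{ki}=-A_{ik}:=\eps^kc_{ki}$. Then, for $k\ge2$,
$$
\eps^{-k}g_k=a_k-\sum_{\ell>k}\eps^{\ell-k}c_{\ell k}\,x_\ell ,
$$
which tends to $a_k$ as $\eps\to0$. By homogeneity, we may normalize $x_1=1$ in place of $\bfo^\top x=1$.

Choose a set $K=\{k_1<\cdots<k_m\}\subseteq\{3,\ldots,n\}$, possibly empty, and put $k_{m+1}:=n+1$. Choose also $j_1,\ldots,j_m\in\{0,\ldots,d\}$ and $j_{m+1}\in\{1,\ldots,d\}$. The linear equations
$$
x_k=0\quad(k\in\{3,\ldots,n\}\setminus K),\qquad s_{k_i-1}=\xi_{k_i,j_i}\quad(1\le i\le m+1)
$$
have a unique solution, namely
$$
x_2=\xi_{k_1,j_1}>0,\qquad x_{k_i}=\xi_{k_{i+1},j_{i+1}}-\xi_{k_i,j_i}>0 .
$$
Within its face, it is a simple solution of the equations $a_k=0$, $k\in\{2\}\cup K$. For $k\in\{3,\ldots,n\}\setminus K$, let $k_i$ be the first of $k_1,\ldots,k_{m+1}$ that exceeds $k$. Then $s_{k-1}=s_{k_i-1}\ge k+1$, so $a_k<0$.

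For small $\eps>0$, there is thus a nearby point with the same support that is a simple solution, within its face, of $g_k=0$ for $k\in\{2\}\cup K$, and that satisfies $g_k<0$ off the support. Since $x^\top g=0$, also $g_1=0$. After rescaling, this point is a Nash equilibrium. The Jacobian of $(x_kg_k)_{k\ge2}$ there is block triangular with nonsingular diagonal blocks, so the equilibrium is regular. Different choices give different points, and the number of choices is
$$
d\sum_{m=0}^{n-2}\binom{n-2}{m}(d+1)^m=d(d+2)^{n-2}. \qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:final}

Items 1 and 2 follow from Propositions~\ref{prop:chain} and~\ref{prop:upper}, since $rd$ is even exactly when $n$ is odd or $d$ is even. The lower bound in item 3 is Proposition~\ref{prop:nash}. For the upper bound, every regular Nash equilibrium is a simple zero of $f$, which consists of $r$ polynomials of degree at most $(d+2)$ in $r$ coordinates on $\cH$. By B\'ezout's theorem, there are at most $(d+2)^r$ such zeros. \hfill\qed

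\section{Conclusion and Outlook}\label{sec:conclusion}

We have determined how many regular coexistence equilibria a zero-sum representation of a given degree can have and, when $n$ is odd or $d$ is even, how many coexistence equilibria can be asymptotically stable. The restrictions known for constant skew-symmetric matrices give way to exponential growth in $n$ as soon as the payoffs are affine.

Two counts remain open. The first is $S(n,d)$ for even $n\ge4$ and odd $d$, apart from $(n,d)=(4,1)$. Example~\ref{ex:four} suggests that the upper bound in Theorem~\ref{thm:main} may be the true value. The second is the exact maximum number of regular Nash equilibria, which for affine payoffs lies between $3^{n-2}$ and $3^{n-1}$. Also, our constructions use widely separated scales. It would be useful to know how many stable coexistence states are possible when the equilibria must stay a fixed distance apart and attract at comparable rates.

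\appendix
\section{Proof of Lemma~\ref{lem:FF}}\label{app:FF}

Let $M_0:=1$, and let $M_1,\ldots,M_r$ be the leading principal minors of $B$. The sum of the principal minors of order $j$ of $\Lambda B$ is $\lambda^{j(j-1)/2}(M_j+O(\lambda))$. Hence
$$
\det(sI-\Lambda B)=\sum_{j=0}^r(-1)^j\lambda^{j(j-1)/2}\,(M_j+O(\lambda))\,s^{r-j}.
$$
Fix $k\in\{1,\ldots,r\}$ and put $s=\lambda^{k-1}u$. The exponent of $\lambda$ in the $j$th term becomes $j(j-1)/2+(k-1)(r-j)$, which is smallest exactly at $j=k-1$ and $j=k$. After division by this smallest power of $\lambda$, the polynomial in $u$ converges to $\pm u^{r-k}(M_{k-1}u-M_k)$. So $\Lambda B$ has an eigenvalue $\lambda^{k-1}(M_k/M_{k-1}+o(1))$. For small $\lambda$, these $r$ eigenvalues are distinct and have positive real parts. \hfill\qed

\end{document}
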